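# Separating Quantum and Classical Learning with One Fourier Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio [13] showed that if one-way functions exist, then some class of Boolean functions can be learned in polynomial time from quantum membership queries but not from classical ones. We give a short proof of this theorem. Its only cryptographic ingredient is an arbitrary pseudorandom function family, and its only quantum step is a single Fourier sample, which serves directly as a password to the description of the target function. The resulting learner never errs, and all but one of its queries are classical.

## 1 Introduction

An algorithm which learns from membership queries must identify an unknown Boolean function by evaluating it at points of its choice. Asking the queries in superposition can reduce their number only polynomially [14], but under the weakest standard assumption of cryptography it can reduce the running time superpolynomially [13]. This paper shows that the second fact needs very little machinery.

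### 1.1 Previous Work

The separation is due to Servedio [13] (see also [14]). Each of his concepts discloses its own description to anyone who knows a password. Each password bit selects either a pseudorandom permutation or a pseudorandom function which is invariant under XOR with its own seed, and Simon's algorithm [15] tells the two apart. Constructing the invariant functions requires a new analysis of the tree construction of [10].

Later work contains simpler ways to hide a secret from classical queries. Zhandry [17] plants an independent secret period in a pseudorandom function; see also Aaronson and Chen [1]. Boneh and Zhandry [7] make such a period the password to a signing key. De Beaudrap, Cleve and Watrous [4] hide a slope over a finite field inside a permutation and recover it with one query, and Girish and Servedio [9] obtain an exact one-query separation from bent functions. The closest construction in learning theory is that of Arunachalam, Gilani and Mande [3], who study polynomial gaps in query complexity. Their learner decodes a hidden slope from a Fourier sample, and the slope is the address of the remaining description of the concept.

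The shortest proof of the separation that we can assemble from these ideas applies a pseudorandom permutation to $\min(x,x\oplus r)$ and discloses its key at the address $r$. That proof still needs the Luby–Rackoff theorem [12], the analysis of Simon's repeated sampling, and a collision bound for classical queries. The reason for the first two is that the learner must recover one particular secret. The function hiding it must therefore be nondegenerate (a constant function has every period), and the secret must be decoded from the measurements.

### 1.2 Our Results

We prove the main theorem of [13] with the same hypothesis and the same conclusion.

**Theorem 1.** *Suppose that a one-way function exists. Then some concept class $C$ can be learned in polynomial time from quantum membership queries and cannot be learned in polynomial time from classical membership queries.*

The simplification is to *accept every possible measurement outcome as a password*. The Fourier spectrum of a function $g(Lx)\oplus t\cdot x$ lies in a coset of the row space of $L$, whatever $g$ may be, and we let every element of this coset unlock the concept. There is then nothing to decode and no degenerate case to exclude. The proof uses no pseudorandom permutations, period finding or extension fields, and it has no quantum error probability to estimate. Of the three ingredients listed above, only the collision bound remains.

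The individual tools are not new. The password mechanism is from [13], and Fourier sampling is from [6]. Accepting any vector of a hidden dual subspace or coset is familiar from quantum money and signature tokens [2, 5, 8]. Our classical analysis is the usual transcript-counting argument for hashing the input of a pseudorandom function, a device commonly credited to Levin. That pseudorandom functions cannot be learned goes back to [10, 16]. Our contribution is the combination in Section 5.1, which we have not found in the literature.

## 2 Preliminaries

We treat bit strings as column vectors over $GF(2)$, with sum $x\oplus y$ and inner product $x\cdot y$. All random choices are uniform. A function of $n$ is *negligible* if it is eventually smaller than $1/Q(n)$ for every positive polynomial $Q$. We abbreviate "probabilistic polynomial-time" to p.p.t. Oracle algorithms are told the input length of their oracle, and their time bounds hold whatever answers they receive.

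A *concept class* is a union $C=\bigcup_m C_m$, where $C_m$ is a set of functions $c:\{0,1\}^m\to\{0,1\}$. A classical membership query to $c$ returns $c(z)$ for a chosen $z$. A quantum membership query applies the unitary map $|z,b\rangle\mapsto|z,b\oplus c(z)\rangle$, and includes a classical query as a special case. In either model, an algorithm *learns $C$ in polynomial time* if for every $m$ and every $c\in C_m$ it runs in time $\mathrm{poly}(m)$ and, with probability at least $9/10$, outputs a Boolean circuit which agrees with $c$ everywhere.

## 3 Fourier Sampling

The Hadamard transform on $2n$ qubits is given by
$$H|w\rangle=2^{-n}\sum_{x\in\{0,1\}^{2n}}(-1)^{w\cdot x}|x\rangle .$$
It consists of $2n$ one-qubit gates and is its own inverse.

To take a *Fourier sample* of $\varphi:\{0,1\}^{2n}\to\{0,1\}$, prepare $H|0^{2n}\rangle$ and query $\varphi$ with the answer qubit in the state $(|0\rangle-|1\rangle)/\sqrt2$. This multiplies each $|x\rangle$ by $(-1)^{\varphi(x)}$. Then apply $H$ and measure.

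For an $n\times 2n$ binary matrix $L$ and a string $t\in\{0,1\}^{2n}$, let
$$W=W(L,t)=\{\,t\oplus L^{T}u \;:\; u\in\{0,1\}^n\,\}.$$
Given $L$ and $t$, membership in $W$ can be tested in polynomial time by Gaussian elimination.

**Lemma 1.** *For every $L$, every $t$ and every $g:\{0,1\}^n\to\{0,1\}$, a Fourier sample of $\varphi(x)=g(Lx)\oplus t\cdot x$ lies in $W$ with probability 1.*

*Proof.* Expand $(-1)^{g}$ in the basis of characters as $(-1)^{g(z)}=\sum_u\beta_u(-1)^{u\cdot z}$. Since $u\cdot Lx=(L^Tu)\cdot x$, the state after the query is
$$2^{-n}\sum_x\sum_u\beta_u(-1)^{(t\oplus L^Tu)\cdot x}|x\rangle=\sum_u\beta_u\,H|t\oplus L^Tu\rangle .$$
Applying $H$ gives $\sum_u\beta_u|t\oplus L^Tu\rangle$, which is supported on $W$. □

## 4 Pseudorandomness

A *pseudorandom function family* is a collection $\{f_k:\{0,1\}^{|k|}\to\{0,1\}\}_{k\in\{0,1\}^*}$ such that $f_k(z)$ is computable from $k$ and $z$ in deterministic polynomial time, and for every p.p.t. oracle algorithm $D$ the quantity
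$$\Big|\Pr_{k\in\{0,1\}^r}[D^{f_k}=1]-\Pr_{F}[D^{F}=1]\Big|$$
is negligible in $r$. Here $F$ is a random function from $\{0,1\}^r$ to $\{0,1\}$.

The following classical theorem, on which [13] also rests, is the only result we quote. (The usual statement has $|k|$ output bits, of which we keep the first.)

**Fact 1 ([10, 11]).** *If a one-way function exists, then a pseudorandom function family exists.*

We fix any such family. No security against quantum algorithms is assumed.

## 5 Proof of Theorem 1

### 5.1 The Concept Class $C$

Let $n\ge7$. A *seed* is a triple $s=(k,t,L)$, where $k,t\in\{0,1\}^{2n}$ and $L$ is any $n\times2n$ binary matrix. We write it as a string $s_1\ldots s_\ell$ of length $\ell=2n^2+4n<2^n$. The elements of $W=W(L,t)$ are its *passwords*.

The concept $c_s$ takes as input a pair $(x,j)$, where $x\in\{0,1\}^{2n}$ and where $j\in\{0,1\}^n$ is also read as an integer between $0$ and $2^n-1$. It is defined by
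$$c_s(x,j)=\begin{cases}s_j&\text{if }x\in W\text{ and }1\le j\le\ell,\\[2pt] f_k(Lx,j)\oplus t\cdot x&\text{otherwise.}\end{cases}$$
Let $C_{3n}$ consist of the concepts $c_s$ for all $s\in\{0,1\}^\ell$, and let $C=\bigcup_{n\ge7}C_{3n}$. Since $c_s(x,j)$ is computable in polynomial time from $s$, $x$ and $j$, a circuit for $c_s$ can be built from $s$ in polynomial time.

Informally, the matrix $L$ confines the Fourier spectrum to a small set, the shift $t$ moves that set to a place which cannot be guessed, and $f_k$ conceals both from classical queries.

### 5.2 A Quantum Learner for $C$

**Theorem 2.** *The class $C$ can be learned in polynomial time, with success probability 1, from one quantum membership query and $\ell$ classical ones.*

*Proof.* For every $x$ we have $c_s(x,0)=f_k(Lx,0)\oplus t\cdot x$. By Lemma 1, a Fourier sample of $c_s(\cdot,0)$ is a password $w$. The queries $(w,1),\ldots,(w,\ell)$ then return $s_1,\ldots,s_\ell$, and the learner outputs a circuit for $c_s$. □

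### 5.3 Classical Algorithms Cannot Learn $C$ Efficiently

**Theorem 3.** *No p.p.t. algorithm learns $C$ from classical membership queries.*

We show that the concepts are themselves pseudorandom. Let $R$ denote a random function from $\{0,1\}^{3n}$ to $\{0,1\}$.

**Lemma 2.** *For every p.p.t. oracle algorithm $M$ with one output bit, $\big|\Pr_s[M^{c_s}=1]-\Pr_R[M^R=1]\big|$ is negligible in $n$.*

To deduce Theorem 3, suppose that $A$ learns $C$ in polynomial time. Let $M$ run $A$ and then query the first point $z$ which $A$ did not query; such a point exists for large $n$. It outputs 1 exactly when $A$ produced a circuit whose value at $z$ equals the answer. With any oracle $c_s$ this happens with probability at least $9/10$. With oracle $R$ the answer is a fresh random bit, so it happens with probability at most $1/2$. This contradicts Lemma 2.

**Proof of Lemma 2.** The idea is that once $f_k$ is replaced by a random function, $M$ sees independent random bits unless it guesses a password or two of its queries collide under $L$.

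By storing answers and adding dummy queries, we may assume for large $n$ that $M$ always makes exactly $q=q(n)$ distinct queries, where $q$ is a polynomial. Define a p.p.t. algorithm $D$ with an oracle $F:\{0,1\}^{2n}\to\{0,1\}$ as follows. It chooses $L$ and $t$ at random and runs $M$. When $M$ asks a query $(x,j)$:

- if $x\in W$, then $D$ halts and outputs 1;
- otherwise $D$ answers with $F(Lx,j)\oplus t\cdot x$.

If $M$ finishes, then $D$ outputs the same bit as $M$.

First let $F=f_k$. Then $D$ either halts early with output 1 or exactly reproduces the run of $M$ on $c_s$, where $s=(k,t,L)$. Hence
$$\Pr_s[M^{c_s}=1]\le\Pr_k[D^{f_k}=1].\tag{1}$$

Now let $F$ be random, and fix the coins of $M$. Each string of answers $a\in\{0,1\}^q$ determines distinct queries $(x^1,j^1),\ldots,(x^q,j^q)$ and an output of $M$. Let $Z$ be the set of strings $a$ which lead to output 0, so that $\Pr_R[M^R=0]=|Z|/2^q$.

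Fix $a$, and with it the queries. Call $(L,t)$ *good for $a$* if no $x^i$ lies in $W$ and the $q$ points $(Lx^i,j^i)$ are distinct. Each way of failing is unlikely:

- For every $L$, at most $2^n$ of the $2^{2n}$ values of $t$ put $x^i$ in $W$. Thus $\Pr[x^i\in W]\le2^{-n}$.
- Two distinct queries $(x,j)$ and $(x',j')$ can give the same point only if $j=j'$. In that case $x\ne x'$, so $L(x\oplus x')$ is uniform and $\Pr[Lx=Lx']=2^{-n}$.

So $(L,t)$ is good for $a$ except with probability at most $\big(q+\binom q2\big)2^{-n}\le q^2/2^n$.

If $(L,t)$ is good for $a$, then $D$ gives $M$ the answers $a$ precisely when
$$F(Lx^i,j^i)=a_i\oplus t\cdot x^i\qquad\text{for } i=1,\ldots,q.$$
These conditions prescribe $F$ at $q$ distinct points, so they hold with probability $2^{-q}$. The events "$D$ gives $M$ the answers $a$" are disjoint for different $a$, and for $a\in Z$ they make $D$ output 0. Summing over $Z$ gives
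$$\Pr[D^F=0]\ \ge\ |Z|\Big(1-\frac{q^2}{2^n}\Big)2^{-q}\ \ge\ \Pr_R[M^R=0]-\frac{q^2}{2^n}.$$
Averaging over the coins of $M$ and taking complements, we obtain
$$\Pr_F[D^F=1]\le\Pr_R[M^R=1]+\frac{q^2}{2^n}.\tag{2}$$

Since $\{f_k\}$ is pseudorandom, the right side of (1) and the left side of (2) differ negligibly. Therefore $\Pr_s[M^{c_s}=1]$ exceeds $\Pr_R[M^R=1]$ by at most a negligible amount. The same argument, applied to $M$ with its output negated, bounds the difference in the other direction. □

Fact 1 and Theorems 2 and 3 together prove Theorem 1.

## 6 A Consequence for Classical Cryptography

Servedio [13] also concludes that a classically secure pseudorandom function family can be broken by quantum queries, even if the underlying one-way function is hard for quantum computers to invert. He derives this from his functions which are invariant under XOR with their own seed, an auxiliary construction that we neither use nor reprove.

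Here the conclusion needs no further argument. By Lemma 2, $\{c_s\}$ is a classically secure pseudorandom function family with $\ell$-bit seeds and $3n$-bit inputs. By the proof of Theorem 2, an attacker who may ask just one of its queries in superposition recovers the entire seed, for every seed and with certainty.
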